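# SKM: Signed Kernel Matching for Network Causal Inference without Exact Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching methods for the average direct treatment effect on the treated (ADET) under network interference need no propensity scores. They do need an untreated node with the same neighborhood pattern as each treated node, and such nodes disappear as the neighborhood size grows. We show that exact matches are unnecessary when the pattern records the number of treated nodes at each depth. On networks whose neighborhoods have comparable sizes and small overlap, it suffices to match the counts to within roughly one standard deviation. The interference function may be any bounded function, and every node may have its own unknown propensity score. We introduce signed kernel matching (SKM), whose risk is at most of order $n^{-1/2}$ plus the fraction of nodes lacking approximate matches. Its confidence interval is uniformly valid, and is asymptotically exact when that fraction is small. A lower bound shows that approximate matches are necessary, up to logarithmic factors in their definition. On expanding networks we determine the minimax rate, up to logarithmic factors, at every fixed neighborhood size.

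*Keywords:* Network interference; Average direct treatment effect on the treated; Approximate matching; Unknown propensity scores; Minimax rates

## 1 Introduction

In an observational network study, a node's chance of being treated is often related to its degree and to the chances of its neighbors. Treated and untreated nodes then face different amounts of interference, which confounds the direct effect. Belloni et al. (2022) and Du et al. (2024) remove this confounding by assuming an interference function shared by all nodes and matching nodes on their neighborhood patterns.

The outcome regression interval of Du et al. (2024) uses no propensity scores and only an upper bound on the neighborhood size. However, their balanced features assumption asks for an exact match for every treated node, and their least squares theory allows only $o(n^{2/5})$ patterns. Both requirements become harder to meet as the upper bound grows. They leave the failure of balanced features, and approximate matching, for future work.

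The known ways around exact matching require further information. Design-based analyses use known or common treatment probabilities, together with sparse, decaying or smooth interference (Sävje et al., 2021; Leung, 2022; Li and Wager, 2022; Park and Wager, 2026). Observational analyses model the propensity score (Forastiere et al., 2021). Approximate matching is justified by regularity of the outcome function (Abadie and Imbens, 2006; Awan et al., 2020; Holzmann and Meister, 2024), or by small error from truncating the depth (Belloni et al., 2022). For independent data with an unstructured discrete confounder, Zeng et al. (2024) proved that exact matching is minimax up to a logarithm.

One might therefore expect that nothing can replace exact matching when both the interference function and the propensity scores are unrestricted. We prove that this is false for depth-wise counts, a leading example in both Belloni et al. (2022) and Du et al. (2024). A count over $s$ nodes is a sum of independent treatments, so its distribution is smooth on the scale $\sqrt s$ whatever the propensity scores are. Any bounded function of the counts thus has a slowly varying part, which approximate matching can balance, and a rapidly varying part, which acts like uncorrelated noise. We build weights that balance the first part without becoming correlated with the second. This yields a risk bound (Theorem 1), confidence intervals (Theorem 2), a converse (Theorem 3), and the minimax rate on expanding networks (Theorem 4).

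Several ingredients have precedents. We use a flat-top kernel (Politis and Romano, 1999), and such kernels are known to estimate normal mixtures at nearly parametric rates (see Kim, 2014). Keeping a node out of its own weight follows higher-order influence function methods (Robins et al., 2008). The integral defining our weights has the form of Owen's (1972) formula for the Shapley value.

Section 2 gives the model and the estimator. Section 3 treats inference, Section 4 minimax rates, and Section 5 random networks. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model setting with unknown propensity scores

### 2.1 Model assumptions

Let $G$ be an observed undirected network on $[n]$, and let $k$ be a fixed upper bound on the true neighborhood size. The *shell* $S_l(i)$ is the set of nodes at distance exactly $l$ from $i$, so $S_0(i)=\{i\}$. For treatments $Z\in\{0,1\}^n$, the feature of node $i$ is
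$$M_i=(M_{i1},\dots,M_{ik}),\qquad M_{il}=\sum_{y\in S_l(i)}Z_y .$$

**Assumption 1 (Outcome model).** The $Z_i$ are independent Bernoulli$(p_i)$ variables with $p\in[c_0,1-c_0]^n$, where $0<c_0\le1/8$. The outcomes are
$$Y_i=Z_i\tau_i+f(M_i)+\epsilon_i,\qquad |\tau_i|\le1,\quad |f|\le1,$$
where the $\epsilon_i$ are i.i.d. $N(0,\sigma_0^2)$, independent of $Z$, and $\sigma_0>0$ is fixed. All of $p$, $f$, $(\tau_i)$ and $\sigma_0$ are unknown.

This is the model of Du et al. (2024) for count features. It covers every true neighborhood size $k_0\le k$ and every binning of the counts. The target is the ADET
$$\tau=n_1^{-1}\sum_iZ_i\tau_i,\qquad n_1=\sum_iZ_i .$$
Ratios with a zero denominator are set to zero. Throughout, put
$$L=\log n,\qquad N=L^{20},\qquad s_l=\min_i|S_l(i)|.$$

**Assumption 2 (Comparable shells with small overlap).** For all $i\ne j$ and $0\le l,m\le k$,
$$1\le|S_l(i)|\le C_0s_l,\qquad |S_l(i)\cap S_m(j)|\le\sqrt{s_ls_m}/N .$$

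This assumption can be checked from $G$. Taking $l=0$ shows that $s_m\ge N^2$ for $m\ge1$. Unless stated otherwise, constants $c,C>0$ depend only on $k,c_0,C_0,\sigma_0$, and bounds hold for all sufficiently large $n$.

We measure differences between features in units of their standard deviations, using $\|x\|_s=\max_{1\le l\le k}|x_l|/\sqrt{s_l}$. The expected fraction of nodes with fewer than $m$ matches within caliper $r$ is
$$U_p(r,m)=\frac1n\sum_i\mathbb P\big(\#\{j\ne i:\|M_j-M_i\|_s\le r\}<m\big).$$
Our upper and lower bounds involve, respectively,
$$U_p^+=U_p(L^{-6},L^{23}),\qquad U_p^-=U_p(4L,1).$$
Call a node *matched* if at least $L^{23}$ other nodes lie within caliper $L^{-6}$ of it. Let $\hat U$ be the observed fraction of unmatched nodes, so that $\mathbb E\hat U=U_p^+$.

### 2.2 The signed kernel matching estimator

With $\operatorname{sinc}t=\sin t/t$, let
$$\kappa_0(t)=\frac{\sin(3t/2)}{\pi t}\prod_{m\ge1}\operatorname{sinc}\frac{t}{4m^2}.$$
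Its Fourier transform $\hat\kappa_0$ is the indicator of $[-3/2,3/2]$ convolved with a probability law on $[-1/2,1/2]$. Hence $0\le\hat\kappa_0\le1$, with $\hat\kappa_0=1$ on $[-1,1]$ and $\hat\kappa_0=0$ outside $[-2,2]$. For $x\in\mathbb Z^k$, set
$$h_l=L^{-6}\sqrt{s_l},\quad H=\prod_{l=1}^kh_l,\quad \kappa(x)=\prod_{l=1}^k\kappa_0(x_l/h_l),\quad a_j(x)=(1-Z_j)\kappa(x-M_j).$$

**Definition 1 (SKM estimator).** Let
$$w_j(x)=\Big\{\sum_{i\ne j}Z_i\kappa(x-M_i)\Big\}\int_0^{1/N}\prod_{m\ne j}\{1-ta_m(x)\}\,dt \tag{1}$$
and $\hat w_j=w_j(M_j)$. The estimator is
$$\hat\tau=n_1^{-1}\sum_j\{Z_j-(1-Z_j)\hat w_j\}Y_j .$$

Suppose that $\kappa(x)$ were replaced by $1\{x=0\}$ and $N$ by $1$. For an untreated node, $\hat w_j$ would then be the ratio of treated to untreated nodes sharing its feature. This is the weight in the least squares estimator of Du et al. (2024).

Formula (1) extends that weight to a kernel taking both signs. The function $w_j(\cdot)$ does not involve $M_j$ explicitly. Moreover, integrating the derivative of $t\mapsto\prod_m\{1-ta_m(x)\}$ gives the balance identity
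$$\sum_j\{Z_j-(1-Z_j)w_j(x)\}\kappa(x-M_j)=\Big\{\sum_iZ_i\kappa(x-M_i)\Big\}\prod_m\Big\{1-\frac{a_m(x)}N\Big\}. \tag{2}$$
We will show that the last product decays exponentially in the number of nodes near $x$.

## 3 Inference on the ADET

### 3.1 Understanding the limits of exact matching

**Proposition 1.** *Under Assumptions 1–2, $\mathbb P(M_i=M_j)\le C\prod_{l=1}^ks_l^{-1/2}$ for all $i\ne j$.*

Thus almost no node has an exact match when $\prod_ls_l\gg n^2$. When $\prod_ls_l\gg n^4$, with high probability none does. For a treated node with a unique feature, the likelihood given $Z$ depends on $\tau_i$ and $f(M_i)$ only through their sum. Informative inference conditional on $Z$ is then impossible. Our guarantees concern the same ADET, but their probabilities include the randomness of $Z$.

### 3.2 The general caliper-based inference framework

**Theorem 1.** *Under Assumptions 1–2, the projection $\bar\tau$ of $\hat\tau$ onto $[-1,1]$ satisfies*
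$$\mathbb E|\bar\tau-\tau|\le C\,(n^{-1/2}+U_p^+).$$

The bound has no term for approximating $f$, although nodes within a caliper may have unrelated values of $f$.

**Remark 1.** Some restriction on overlap is necessary. On the complete graph with $k=1$, we have $M_i=n_1-Z_i$ and $U_p^+=0$. Let a common value of the $\tau_i$ and all the values of $f$ be independent and uniform on $\{\pm1/2\}$. With probability tending to $1/2$, the treated outcomes have mean zero and the data leave the sign of $\tau$ undetermined.

For inference, let $\hat f(x)=\sum_ma_m(x)Y_m/\sum_ma_m(x)$ and
$$\hat V=\sum_{j\text{ matched}}(1-Z_j)\,|\hat w_j+\hat w_j^2|\,\{Y_j-\hat f(M_j)\}^2 .$$
For $\alpha\in(0,1)$, with $\Phi$ the standard normal distribution function, define
$$\mathrm{CI}=\hat\tau\pm n_1^{-1}\big\{\Phi^{-1}(1-\alpha/2)\hat V^{1/2}+Ln\hat U\big\}.$$

**Theorem 2.** *Along every sequence of networks and parameters satisfying Assumptions 1–2,*
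$$\liminf_n\mathbb P(\tau\in\mathrm{CI})\ge1-\alpha,$$
*and the length of $\mathrm{CI}$ is $O_P(n^{-1/2}+LU_p^+)$. If in addition $\sqrt n\,LU_p^+\to0$, then*
$$n_1(\hat\tau-\tau)/\hat V^{1/2}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\mathbb P(\tau\in\mathrm{CI})\to1-\alpha .$$

Coverage requires no matching condition, and the length adapts to the matches available. The asymptotic variance is given in (A.4). It has the form of the exact matching variance, with the squared rapidly varying part of $f$ added to $\sigma_0^2$.

## 4 Minimax rates and the neighborhood size

Let $\mathcal R_n(G)=\inf_{\tilde\tau}\sup\mathbb E|\tilde\tau-\tau|$. The infimum is over all estimators, and the supremum is over $p$, $f$ and $(\tau_i)$ in Assumption 1.

**Theorem 3.** *Under Assumption 2, every $p\in[2c_0,1-2c_0]^n$ gives*
$$\mathcal R_n(G)\ge c\,(n^{-1/2}+U_p^-).$$

Theorems 1 and 3 identify what replaces balanced features. Polylogarithmically many matches within order $L^{-6}$ standard deviations are sufficient. One match within order $L$ standard deviations is necessary.

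To obtain an explicit rate, we must know how widely the propensity scores can disperse the mean features $\mu_i=\mathbb EM_i$, where $\mu_{il}=\sum_{y\in S_l(i)}p_y$.

**Assumption 3 (Expansion).** For $1\le l\le k$, all shells satisfy $|S_l(i)|\le(1+1/N)s_l$. For each $p\in[0,1]^n$ and each such $l$, there is a number $b_l$ with
$$\#\{i:|\mu_{il}-b_l|>t\sqrt{s_l}\}\le L^2n/t^2\quad\text{for all }t>0 .$$

By Chebyshev's inequality, this holds if each distance-$l$ matrix has constant row sums and its remaining eigenvalues are $O(\sqrt{s_l})$.

**Theorem 4.** *Under Assumptions 2–3, let $u$ be the solution of*
$$u\prod_{l=1}^k\min(u,s_l)^{1/2}=n. \tag{3}$$
*Then*
$$c\Big(\frac1{\sqrt n}+\frac{L^{-3k-7}}u\Big)\le\mathcal R_n(G)\le C\Big(\frac1{\sqrt n}+\frac{L^{6k+23}}u\Big),$$
*and $\bar\tau$ attains the upper bound.*

Up to logarithmic factors, this has three consequences.

- The root-$n$ rate is attainable uniformly in $p$ exactly when $\prod_l\min(\sqrt n,s_l)\le n$. This always holds for $k\le2$.
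- If $u\ge\max_ls_l$, the second term is $\prod_l\sqrt{s_l}/n$. The square root of the number of possible patterns replaces the number of categories in the rate of Zeng et al. (2024).
- Equation (3) forces $u\ge n^{2/(k+2)}$. The ADET is therefore estimable at a polynomial rate at every fixed neighborhood size, however many patterns there are.

## 5 Random network examples

**Proposition 2.** *Fix $\gamma>0$ and let $d\ge n^\gamma$. Each conclusion below holds with probability tending to one over the network, with $s_l\asymp d^l$. Constants may also depend on $\gamma$ and on the constants in the hypotheses.*

*(a) If edges are independent with probabilities uniformly of order $d/n$, and $d^k\le n^{1-\gamma}$, then Assumption 2 holds.*

*(b) Suppose that edges are independent with probabilities $1-e^{-d\theta_i\theta_j/n}$, where the $\theta_i$ are bounded away from zero and infinity, and that $d^k\le n^{2/3}$. For any $p\in[c_0,1-c_0]^n$ fixed before the edges are drawn, $U_p^+\le L^Cd^{k/2}/n$.*

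*(c) A uniformly random $d$-regular graph with $d^k\le\sqrt n$ satisfies Assumptions 2–3.*

In (b), $p_i$ may depend arbitrarily on the degree parameter $\theta_i$, so the network confounds the treatment. Theorem 2 nevertheless gives asymptotically exact intervals of length $O_P(n^{-1/2})$. If $d^k=n^{2/3}$ and $k\ge12$, it does so although with high probability no two nodes share a feature.

In (c), take $d\asymp n^{1/16}$ and $k=8$. The expected fraction of nodes with an exact match is $O(n^{-1/8})$, while the minimax risk is $n^{-13/56}$ up to logarithmic factors.

## 6 Discussions

For count features, the ADET can be inferred without exact matches, smoothness or propensity scores. The relevant resolution is the standard deviation of the counts.

The results assume a fixed $k$, growing shells and an interference function shared across nodes. They do not cover baseline confounders acting outside the features. The logarithmic exponents were chosen to shorten the proofs and are not tuning recommendations, and no numerical study is reported. Without Assumption 3, the quantities $U_p^+$ and $U_p^-$ can differ substantially, so we do not claim an exact rate for every network. Bounded-degree networks with growing $k$ remain open.

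## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74:235–267.

Awan, U., Morucci, M., Orlandi, V., Roy, S., Rudin, C., and Volfovsky, A. (2020). Almost-matching-exactly for treatment effect estimation under network interference. *AISTATS*, 3252–3262.

Belloni, A., Fang, F., and Volfovsky, A. (2022). Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33:514–560.

Cook, N., Goldstein, L., and Johnson, T. (2018). Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 46:72–125.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35:1317–1321.

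Du, W., Ding, R., Fan, Y., and Lv, J. (2024). HNCI: High-dimensional network causal inference. arXiv:2412.18568.

Dudek, A., Frieze, A., Ruciński, A., and Šileikis, M. (2017). Embedding the Erdős–Rényi hypergraph into the random regular hypergraph and Hamiltonicity. *J. Combin. Theory Ser. B*, 122:719–740.

Forastiere, L., Airoldi, E. M., and Mealli, F. (2021). Identification and estimation of treatment and interference effects in observational studies on networks. *J. Amer. Statist. Assoc.*, 116:901–918.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20:1802–1818.

Kim, J. H., Sudakov, B., and Vu, V. (2007). Small subgraphs of random regular graphs. *Discrete Math.*, 307:1961–1967.

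Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica*, 90:267–293.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*, 50:2334–2358.

Owen, G. (1972). Multilinear extensions of games. *Management Sci.*, 18:64–79.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.*, 68:1–25.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Sävje, F., Aronow, P., and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.*, 49:673–701.

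Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

---

# Supplementary Material

## A Proofs of Theorems 1–4 and Propositions 1–2

### A.1 Notation and key lemmas

A quantity is *negligible*, written $\nu$, if it is $O(e^{-cL^2})$. Negligible quantities absorb fixed powers of $n$. Let $\mathcal X=\{0,\dots,n\}^k$, set $f=0$ outside $\mathcal X$, and write $\xi_j=(Z_j,M_j)$. Points $x,x'$ are *near* if $\|x-x'\|_s\le L^{-2}$. By Hoeffding's inequality, the event
$$\mathcal F=\{\max_j\|M_j-\mu_j\|_s\le L\}$$
has probability $1-\nu$.

In $\kappa_0$, each sinc factor with $m\le\sqrt{|t|/8}$ has modulus at most $1/2$. Hence $|\kappa_0(t)|+|\kappa_0'(t)|\le Ce^{-c\sqrt{|t|}}$. Also $|\kappa|\le1$. For a small constant $c_1>0$, define the envelope
$$\varrho(x)=\exp\Big(-c_1\sum_l\sqrt{1+|x_l|/h_l}\Big).$$
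With $\mathbf e_l$ the unit vectors, it satisfies
$$\begin{gathered}|\kappa(x)|+h_l|\kappa(x\pm\mathbf e_l)-\kappa(x)|\le C\varrho(x)^2,\qquad h_l|\varrho(x\pm\mathbf e_l)-\varrho(x)|\le C\varrho(x),\\ \varrho(x+y)\varrho(y)\le\varrho(x),\qquad\sum_x\varrho(x)\le CH,\qquad\sum_{x\text{ not near }0}\varrho(x)=\nu .\end{gathered}\tag{A.1}$$

Define $\Delta_j(x)=1\{M_j=x\}-\kappa(x-M_j)/H$. Then $\sum_x|\Delta_j(x)|\le C$, and Fourier inversion gives
$$\Delta_j(x)=(2\pi)^{-k}\int_{[-\pi,\pi]^k}\Big\{1-\prod_l\hat\kappa_0(h_l\omega_l)\Big\}e^{\mathrm i\omega\cdot(x-M_j)}d\omega. \tag{A.2}$$
The integrand vanishes unless $\max_ls_l\omega_l^2\ge L^{12}$.

For $z\in\{0,1\}$, put
$$A_z(x)=\sum_{j:Z_j=z}\kappa(x-M_j),\quad R(x)=\sum_j\varrho(x-M_j),\quad\lambda_z(x)=H\sum_j\mathbb P(Z_j=z,M_j=x).$$
Let $\lambda=\lambda_0+\lambda_1$ and $\Lambda=\lambda+N$. We have $\sum_x\lambda(x)=nH$. Since $Z_j$ is independent of $M_j$, we also have $\lambda_z\ge c_0\lambda$.

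**Lemma 1.** *(a) Let $T_1,\dots,T_q$ be shells $S_l(i)$ for distinct pairs $(i,l)$, with $0\le l\le k$ and $q\le CL^3$. Let $\bar s_b$ be the value of $s_l$ corresponding to $T_b$. For $\omega\in[-\pi,\pi]^q$,*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_b\omega_b\sum_{y\in T_b}Z_y\Big)\Big|\le\exp\big(-c\max_b\bar s_b\omega_b^2\big).$$
*(b) If $j\notin J$, $|J|\le L^3$ and $|g|\le1$, then for every $x$,*
$$\big|\mathbb E\big[\Delta_j(x)\,g(Z_j,(\xi_m)_{m\in J})\big]\big|\le e^{-cL^{12}} .$$

**Lemma 2.** *If $x,x'$ are near, then $\lambda_z(x')=\{1+O(1/L)\}\lambda_z(x)+\nu$. Moreover, $\mathbb EA_z(x)=\lambda_z(x)+\nu$ and $\mathbb ER(x)\le C\lambda(x)+\nu$.*

**Lemma 3.** *Let $\eta(\cdot)$ be either $1$ or $\varrho(x-\cdot)$. Let $F=\sum_jg_j(\xi_j)$ with $|g_j(z,y)|\le C\eta(y)$. Then*
$$\|F-\mathbb EF\|_r\le CL^{-2}\Big\{N+\sum_j\mathbb E\eta(M_j)\Big\} \tag{A.3}$$
*holds for $r=2$. If also $h_l|g_j(z,y\pm\mathbf e_l)-g_j(z,y)|\le C\eta(y)$ for all $l$, it holds for $2\le r\le L^4$.*

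Let $\mathcal E$ be the event that $n_1\ge c_0n/2$ and that, for all $x\in\mathcal X$ and $z\in\{0,1\}$,
$$|A_z(x)-\lambda_z(x)|\le CL^{-2}\Lambda(x),\qquad R(x)\le C\Lambda(x).$$
Lemmas 2–3, Markov's inequality with $r=L^4$ and a union bound give $\mathbb P(\mathcal E^c)=\nu$. On $\mathcal E$, a matched node has $R(M_j)\ge cL^{23}$, and hence $\lambda(M_j)\ge cL^3N$.

For $|J|\le2$, define $w_J$ as in (1), omitting all nodes of $J$ from both the sum and the product. Its population version is
$$w^0(x)=\lambda_1(x)\int_0^{1/N}e^{-t\lambda_0(x)}dt\in[0,1/c_0].$$

**Lemma 4.** *Let $x\in\mathcal X$ and $|J|\le2$.*

*(a) On $\mathcal E$, for $0\le t\le1/N$ and $i\ne j$,*
$$\prod_{m\notin J}\{1-ta_m(x)\}\le Ce^{-ct\Lambda(x)},\quad|w_J(x)-w^0(x)|\le\frac C{L^2},\quad|w_j(x)-w_{\{i,j\}}(x)|\le\frac{C\varrho(x-M_i)}{\Lambda(x)} .$$
*Also, $|w^0(x)-w^0(x')|\le C/L$ when $x'$ is near $x$.*

*(b) There is a random variable $\tilde w_J(x)$ with $\|\tilde w_J(x)-w_J(x)1_{\mathcal E}\|_2=\nu$ that is a sum of $e^{O(L^3)}$ terms. Each term is bounded by $e^{O(L^3)}$ and is a function of at most $L^2+1$ of the $\xi_m$, $m\notin J$.*

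Finally, let $v_j^0(x)=Z_j-(1-Z_j)w^0(x)$ and
$$\psi_j=v_j^0(M_j)\epsilon_j+\sum_xf(x)v_j^0(x)\Delta_j(x).$$

**Lemma 5.** *On $\mathcal E$, we have $n_1(\hat\tau-\tau)=\sum_j\psi_j+B_n+T_n$, where $|B_n|\le Cn\hat U+\nu$ and $\mathbb E(T_n^21_{\mathcal E})\le CnL^{-4}$.*

### A.2 Proof of Theorem 1

Each $\psi_j$ has bounded moments of every fixed order. Integrating out the errors and applying Lemma 1(b) gives $\mathbb E\psi_i\psi_j=\nu$ for $i\ne j$. Hence $\mathbb E(\sum_j\psi_j)^2\le Cn$.

Since $n_1\ge c_0n/2$ on $\mathcal E$, Lemma 5 gives $\mathbb E|\hat\tau-\tau|1_{\mathcal E}\le C(n^{-1/2}+U_p^+)$. Projection onto $[-1,1]$ does not increase the error, and it bounds the error by $2$ on $\mathcal E^c$. ∎

### A.3 Proof of Theorem 2

*Step 1: normality.* Let $V=\sum_j\mathbb E\psi_j^2$, so that $c_0\sigma_0^2n\le V\le Cn$. Given $Z$, the sum $\sum_j\psi_j^2$ has variance $O(n)$, and its conditional mean is covered by Lemma 3 with $\eta=1$. Thus $\sum_j\psi_j^2/V\to1$ in probability. This ratio has bounded moments of every order, so all its moments tend to one.

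Expand $\mathbb E(\sum_j\psi_j)^q$ for fixed $q$. A term in which some index occurs exactly once is negligible, by Lemma 1(b) after integrating out the errors. For even $q$, the terms in which every index occurs exactly twice contribute
$$(q-1)!!\,\mathbb E\Big(\sum_j\psi_j^2\Big)^{q/2}+O(n^{q/2-1}).$$
All other terms contribute $O(n^{(q-1)/2})$. The method of moments gives $V^{-1/2}\sum_j\psi_j\xrightarrow{d}N(0,1)$.

*Step 2: the variance.* Let $\bar f=f*\kappa/H$ and $\varsigma=\sigma_0^2+(f-\bar f)^2$. By (A.1) and the last claim of Lemma 4(a),
$$\psi_j=v_j^0(M_j)\{\epsilon_j+(f-\bar f)(M_j)\}+O(1/L).$$
Therefore
$$V=H^{-1}\sum_x\{\lambda_1(x)+\lambda_0(x)w^0(x)^2\}\varsigma(x)+o(n). \tag{A.4}$$
Since $\lambda_0w^0=\lambda_1(1-e^{-\lambda_0/N})$, the main term of (A.4) is the mean of
$$V'=\sum_j(1-Z_j)\{w^0(M_j)+w^0(M_j)^2\}\{Y_j-\bar f(M_j)\}^2+\sum_jZ_je^{-\lambda_0(M_j)/N}\varsigma(M_j).$$
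As in Step 1, $V'=V+o_P(n)$.

On $\mathcal E$, the second sum is at most $Cn\hat U+\nu$. By Cauchy–Schwarz, the unmatched nodes contribute $O_P(n)\hat U^{1/2}$ to the first sum. Lemma 4(a) then gives
$$|\hat V-V|\le o_P(n)+O_P(n)\,\hat U^{1/2}, \tag{A.5}$$
provided that
$$\sum_{j\text{ matched}}\{\hat f(M_j)-\bar f(M_j)\}^2=o_P(n). \tag{A.6}$$

*Step 3: proof of (A.6).* Let $F(x)=\sum_ma_m(x)Y_m$ and $D=F-\mathbb EF$. By Lemma 2,
$$\mathbb EF(x)=H^{-1}\sum_{x'}\kappa(x-x')f(x')\lambda_0(x')=\lambda_0(x)\bar f(x)+O\{\Lambda(x)/L\}.$$
The errors contribute variance at most $C\Lambda(x)$ to $F(x)$. Lemma 3 thus gives $\mathbb ED(x)^2\le CL^{-4}\Lambda(x)^2$.

The Fourier series of $\kappa_2(x)=2^k\kappa(2x)/H$ equals one on the support of the Fourier series of $\kappa$. Hence $D=D*\kappa_2$, and Cauchy–Schwarz yields
$$D(y)^2\le CH^{-1}\sum_x\varrho(x-y)D(x)^2 .$$
On $\mathcal E$, if $j$ is matched and $x$ is near $M_j$, then $\lambda(x)\asymp\lambda(M_j)$ and $\lambda(x)\ge N$. In particular, $x\in\mathcal X$ and $R(x)\le C\lambda(x)$. So on $\mathcal E$,
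$$\sum_{j\text{ matched}}\frac{D(M_j)^2}{\lambda(M_j)^2}\le\frac CH\sum_{x:\lambda(x)\ge N}\frac{D(x)^2}{\lambda(x)}+\nu\sup_xD(x)^2 .$$
Since $\sup_x|D(x)|\le\sum_m|Y_m|+n$, the right side has mean $O(nL^{-4})$. On $\mathcal E$, matched nodes also satisfy $A_0(M_j)=\{1+O(L^{-2})\}\lambda_0(M_j)$. As $\hat f=F/A_0$, this proves (A.6).

*Step 4: conclusions.* Write $z_\alpha=\Phi^{-1}(1-\alpha/2)$. On $\mathcal E$ we have $|B_n|\le Ln\hat U/2+\nu$. The interval therefore covers $\tau$ whenever
$$\Big|\sum_j\psi_j+T_n\Big|+\nu\le z_\alpha\hat V^{1/2}+Ln\hat U/2 .$$
The right side is at least $z_\alpha V^{1/2}\{1-o_P(1)\}$. This follows from (A.5) when $\hat U\le n^{-1/2}$, and from the second term otherwise. Step 1 and $T_n=o_P(\sqrt n)$ now give the coverage bound.

The length bound follows from $\hat V=O_P(n)$ and Markov's inequality for $\hat U$. If $\sqrt nLU_p^+\to0$, then $B_n$ and $Ln\hat U$ are $o_P(\sqrt n)$, and $\hat V/V\to1$ in probability. The last two claims follow. ∎

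### A.4 Proof of Theorem 3

Take $f=0$ and compare $\tau_i\equiv0$ with $\tau_i\equiv n^{-1/2}$. The Kullback–Leibler divergence is at most $1/(2\sigma_0^2)$, so the two-point method gives $\mathcal R_n(G)\ge cn^{-1/2}$.

Now fix $p\in[2c_0,1-2c_0]^n$, and use it to define $\mu_i$ and $\mathcal F$. Let
$$I(p)=\{i:\|\mu_i-\mu_j\|_s>2L\text{ for all }j\ne i\}.$$
On $\mathcal F$, every node outside $I=I(p)$ has a match within caliper $4L$. Thus $U_p^-\le|I|/n+\nu$, and it suffices to prove
$$\mathcal R_n(G)\ge c_0|I(p)|/(2n)-\nu. \tag{A.7}$$

Draw $\beta$ uniformly from $\{1/4,3/4\}$, and independently draw $Z$ with propensity scores $p$. Given these, draw independent bits $\vartheta_i$ for $i\in I$. Their success probability is $\beta$ if $Z_i=1$ and $1/2$ if $Z_i=0$.

Given $(\beta,\vartheta)$, the treatments are independent. For $i\in I$, the odds of treatment are multiplied by $1/2$ or $3/2$, so the conditional propensity scores lie in $[c_0,1-c_0]$. For $i\in I$, set $\tau_i=-\vartheta_i$ and set $f=\vartheta_i$ on $\{x:\|x-\mu_i\|_s\le L\}$. These boxes are disjoint. Set all other $\tau_i$ and all other values of $f$ to zero. This defines a prior on the model of Assumption 1.

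On $\mathcal F$, we have $Y_i=(1-Z_i)\vartheta_i+\epsilon_i$ for $i\in I$, and $Y_i=\epsilon_i$ otherwise. The data are then a function of
$$\mathcal D=\big(Z,(\vartheta_i)_{i\in I:Z_i=0},\epsilon\big),$$
which is independent of $\beta$. On the other hand, $\mathbb E(\tau\mid\mathcal D,\beta)=-\beta\sum_{i\in I}Z_i/n_1$. By Jensen's inequality and the triangle inequality over the two values of $\beta$, the Bayes risk is at least
$$\mathbb E\Big[1_{\mathcal F}\,\frac{\sum_{i\in I}Z_i}{4n_1}\Big].$$
Since $n_1\le n$ and $p_i\ge2c_0$, this gives (A.7). ∎

### A.5 Proof of Theorem 4

*Upper bound.* Apply Assumption 3 with $t=\sqrt u$, and note that $\sqrt u\gg L$. On $\mathcal F$, all but $kL^2n/u$ of the features lie in one box. Its $l$th side, in units of $\sqrt{s_l}$, is at most $C\min(u,s_l)^{1/2}$.

By (3), this box splits into at most $CL^{6k}n/u$ cells of $\|\cdot\|_s$-diameter at most $L^{-6}$. Each cell holds at most $L^{23}+1$ unmatched nodes. Hence $U_p^+\le CL^{6k+23}/u$ for every $p$, and Theorem 1 applies.

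*Lower bound.* By Theorem 3, we may assume $u\le\sqrt n$. Put
$$t^2=uL^{3k+7},\qquad t_l=\min(t,\sqrt{s_l})/L^2 .$$
Let $*$ denote a depth with the largest $s_l$. Then $t_*=\max_lt_l\ge L^{18}$. By (A.7), it suffices to find $p\in[1/4,3/4]^n$ with $|I(p)|\ge n/(4t^2)$.

*Step 1: random propensity scores.* Select each node independently with probability $t^{-2}$. Independently across nodes, let $\delta_i$ be uniform on $\prod_l[-t_l,t_l]$ if $i$ is selected, and let $\delta_i=0$ otherwise. Define
$$p_y=\frac12+\sum_i\sum_{l=1}^k\frac{\delta_{il}}{\sqrt{s_l}}1\{y\in S_l(i)\}.$$
The summands indexed by $i$ are independent, centered and bounded by $L^{-2}$. Their total variance is at most $2kL^{-4}$. Bernstein's inequality gives $p\in[1/4,3/4]^n$ with probability $1-\nu$.

Let $\zeta_{jl}=s_l^{-1/2}\sum_{y\in S_l(j)}p_y$. The contribution of $\delta_i$ to the vector $\zeta_j$ is $\Gamma_{ji}\delta_i$, where
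$$(\Gamma_{ji})_{lm}=|S_l(j)\cap S_m(i)|/\sqrt{s_ls_m}.$$
The entries of $\Gamma_{ii}-\mathrm{Id}$, and those of $\Gamma_{ji}$ for $j\ne i$, lie in $[0,1/N]$.

*Step 2: most nodes stay together.* We claim that, with probability tending to one, there are a number $b$ and a set $J$ such that
$$|J|\le64L^6n/t^2,\qquad|\zeta_{j*}-b|\le t_*/8\quad\text{for all }j\notin J. \tag{A.8}$$
If $t\le\sqrt{s_*}$, this follows from Assumption 3.

Otherwise, take $b=\sqrt{s_*}/2$ and let $J$ be the set of selected nodes. Markov's inequality bounds $|J|$. For $j\notin J$,
$$\zeta_{j*}-b=O(\sqrt{s_*}/N)+\sum_{i\ne j}(\Gamma_{ji}\delta_i)_*,$$
and the first term is $o(t_*)$. The summands are independent, centered and bounded by $kt_*/N$. By symmetry of graph distance, $\sum_{i,m}(\Gamma_{ji})_{*m}\le Cs_*$. Their total variance is therefore at most $Ct_*^2s_*/(Nt^2)\le Ct_*^2/N$. Bernstein's inequality and a union bound prove (A.8).

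*Step 3: selected nodes become isolated.* Let $\mathcal G_i$ be the event that, after $\delta_i$ is replaced by zero, (A.8) holds for some $b$ and some $J$ not containing $i$. This event is independent of $\delta_i$. Since $|J|=o(n)$ and $\mathbb P(\delta_i\ne0)\to0$, Step 2 gives $n^{-1}\sum_i\mathbb P(\mathcal G_i)\to1$.

Condition on values of $(\delta_j)_{j\ne i}$ for which $\mathcal G_i$ holds, and on $i$ being selected. With probability $1/2$ we have $|\delta_{i*}|\ge t_*/2$. In that case, every $j\notin J\cup\{i\}$ satisfies
$$|\zeta_{i*}-\zeta_{j*}|\ge t_*/4-Ct_*/N>2L .$$
For $j\in J$, the vector $\zeta_i-\zeta_j$ is an affine function of $\delta_i$ with determinant $1+O(1/N)$. By (3) and $t\ge\sqrt u$,
$$\mathbb P(\|\zeta_i-\zeta_j\|_\infty\le2L)\le\frac{CL^k}{\prod_lt_l}\le\frac{CL^{3k}u}n .$$
The sum of these probabilities over $j\in J$ is $O(1/L)$.

It follows that $\mathbb E|I(p)|\ge n/(3t^2)$. Discarding the negligible event $p\notin[1/4,3/4]^n$ leaves a realization with $|I(p)|\ge n/(4t^2)$. ∎

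### A.6 Proof of Proposition 1

By Fourier inversion and Lemma 1(a),
$$\mathbb P(M_i=M_j)\le(2\pi)^{-k}\int_{[-\pi,\pi]^k}\exp\big(-c\max_ls_l\omega_l^2\big)d\omega\le C\prod_ls_l^{-1/2}.\qquad∎$$

### A.7 Proof of Proposition 2

*(a)* Explore the graph in layers, starting from one node or from a pair of nodes. Given the layers found so far, the unexplored nodes join the next layer independently. Chernoff bounds and a union bound show that every $l$th layer has size of order $d^l$. For $l<m$, the overlap of two shells is thus at most $Cd^{-1/2}\sqrt{s_ls_m}$.

For equal depths, let $O_l=S_l(i)\cap S_l(j)$, so $O_0=\emptyset$. In the exploration from $\{i,j\}$, a node of $O_l$ has either a neighbor in $O_{l-1}$ or two neighbors in layer $l-1$. Outside a negligible event,
$$|O_l|\le C(d|O_{l-1}|+d^{2l}/n+L^2).$$
Iterating gives $|O_l|\le Cd^l(d^k/n+L^2/d)\le s_l/N$.

*(b)* Let $W_l(i)=\sum_{y\in S_l(i)}\theta_y$. For $v\in\{p,\theta\}$, let $\Upsilon_v(w)=\sum_yv_y(1-e^{-d\theta_yw/n})$. Its derivative is of order $d$ on $[0,Cd^{k-1}]$. The exploration and Bernstein's inequality give, for all $i$ and $1\le l\le k$,
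$$\sum_{y\in S_l(i)}v_y=\Upsilon_v\{W_{l-1}(i)\}+O(Ld^{l/2}).$$
Here the nodes already explored change the conditional mean by only $O(d^{2l-1}/n)=O(d^{l/2})$.

Suppose that $|W_l(i)-W_l(j)|=O(Ld^{l/2})$. Taking $v=\theta$ gives $|W_{l-1}(i)-W_{l-1}(j)|=O(Ld^{l/2-1})$. Taking $v=p$ then gives $|\mu_{il}-\mu_{jl}|=O(Ld^{l/2})$. By downward induction, $|W_k(i)-W_k(j)|\le d^{k/2}$ implies $\|\mu_i-\mu_j\|_s\le CL$.

Since $0\le W_k\le Cd^k$, on $\mathcal F$ the features lie in $O(d^{k/2})$ boxes of $\|\cdot\|_s$-diameter $CL$. Counting cells as in Section A.5 proves the claim.

*(c)* We use three known facts about the uniform $d$-regular graph with $n^\gamma\le d\le\sqrt n$.

- It can be coupled to contain, with probability tending to one, an Erdős–Rényi graph with edge probability $(1-n^{-c})d/n$ for some $c>0$ (Dudek et al., 2017).
- With probability tending to one, its nontrivial eigenvalues are $O(\sqrt d)$ (Cook et al., 2018).
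- For fixed $q$, any $q$ specified edges are all present with probability $O\{(d/n)^q\}$ (Kim et al., 2007).

By the first fact, the exploration in (a) and regularity, the radius-$l$ ball around any set of $m\le2$ nodes has size $\{1+O(n^{-c})\}md^l$. This gives the required shell sizes, and hence the overlap bound for unequal depths. Inclusion–exclusion gives the overlap bound for equal depths.

Let $\mathbf A$ be the adjacency matrix, and let $\mathbf B_l$ count non-backtracking walks of length $l$. Then
$$\mathbf B_1=\mathbf A,\qquad\mathbf B_2=\mathbf A^2-d\,\mathrm{Id},\qquad\mathbf B_{l+1}=\mathbf A\mathbf B_l-(d-1)\mathbf B_{l-1}\quad(l\ge2).$$
With $b_l=d(d-1)^{l-1}n^{-1}\sum_yp_y$, the second fact gives $\sum_i\{(\mathbf B_lp)_i-b_l\}^2\le Cnd^l$ for all $p\in[0,1]^n$. Moreover,
$$|(\mathbf B_lp)_i-\mu_{il}|\le e_i:=d(d-1)^{l-1}-|S_l(i)|.$$

The number $e_i$ is at most the number of such walks from $i$ that are not the unique shortest path to their endpoint. Each of these walks lies in a connected subgraph that contains $i$, has a cycle, and has at most $2l$ edges. Each subgraph accounts for $O(1)$ walks. The third fact gives $\mathbb Ee_i\le Cd^{2l}/n\le C$, so $\sum_ie_i\le Ln$ with probability tending to one.

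The count in Assumption 3 is then at most $Cn/t^2+CLn/(t\sqrt{s_l})$. It is zero for $t>2\sqrt{s_l}$. Hence it is at most $L^2n/t^2$ for all $t>0$. ∎

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

*(a)* Distinct shells of one node are disjoint, so the overlap bound of Assumption 2 applies to every two of the $T_b$. Relabel them so that $Q=\bar s_1\omega_1^2$ is the maximum.

Remove from $T_1$ every $T_b$ with $\bar s_b<\bar s_1$, and call the remainder $T'$. Then $|T'|\ge(1-q/N)\bar s_1$. For each remaining $b\ne1$,
$$|T'\cap T_b|\,\omega_b^2\le\bar s_b\omega_b^2/N\le Q/N .$$

Let $\phi_y$ be the distance from $\sum_b\omega_b1\{y\in T_b\}$ to $2\pi\mathbb Z$. For $y\in T'$ we have $|\omega_1|\le\phi_y+\sum_{b\ne1}|\omega_b|1\{y\in T_b\}$. Minkowski's inequality on $T'$ gives
$$\sqrt{(1-q/N)Q}\le\Big(\sum_y\phi_y^2\Big)^{1/2}+q\sqrt{Q/N}.$$
Since $q/\sqrt N\to0$, we obtain $\sum_y\phi_y^2\ge Q/4$. The squared modulus of the characteristic function is
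$$\prod_y\{1-4p_y(1-p_y)\sin^2(\phi_y/2)\}\le\exp\Big(-c\sum_y\phi_y^2\Big),$$
which proves (a).

*(b)* The function $g$ depends on $O(L^3)$ shell counts, each in $\{0,\dots,n\}$. By the discrete Fourier transform, it is a combination of $e^{O(L^4)}$ characters of those counts, with coefficients of modulus at most one. None of these counts belongs to a pair $(j,l)$ with $l\ge1$.

Insert (A.2) and apply (a) to each character. The maximum in (a) is at least $L^{12}$, so the total is at most $e^{O(L^4)-cL^{12}}$. ∎

### B.2 Proof of Lemma 2

The coordinates of $M_j$ are independent. Let $g$ be the mass function of $M_{jl}$, and put $\theta=C'L/\sqrt{s_l}=o(1)$. The laws proportional to $g(t)e^{\pm\theta t}$ are again laws of sums of independent Bernoulli variables. For $C'$ large, their means lie at least $3L\sqrt{s_l}$ above and below $\mu_{jl}$, respectively.

Such laws are unimodal, with every mode within one of the mean (Darroch, 1964). Hence
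$$e^{-\theta}\le g(t+1)/g(t)\le e^\theta\qquad\text{for }|t-\mu_{jl}|\le2L\sqrt{s_l}.$$
Let $x,x'$ be near. If $\|x-\mu_j\|_s\le L$, it follows that $\mathbb P(M_j=x')/\mathbb P(M_j=x)=1+O(1/L)$. Otherwise both probabilities are negligible, by Hoeffding's inequality. Summing over $j$ with weights $\mathbb P(Z_j=z)$ proves the first claim.

The second claim is Lemma 1(b) with $J=\emptyset$. The third follows from the first claim, (A.1) and the identity $\mathbb ER(x)=H^{-1}\sum_{x'}\varrho(x-x')\lambda(x')$. ∎

### B.3 Proof of Lemma 3

First assume the condition on increments, and put $R_\eta=\sum_j\eta(M_j)$. Let $\nabla_yF$ be the change in $F$ when $Z_y$ is flipped. Then
$$|\nabla_yF|\le CL^6\sum_j\sum_{l=0}^k\eta(M_j)\frac{1\{y\in S_l(j)\}}{\sqrt{s_l}} .$$
Expanding the square and using Assumption 2,
$$\sum_y(\nabla_yF)^2\le CL^{12}(R_\eta+R_\eta^2/N)\le CL^{-8}(N+R_\eta)^2 .$$

For a function of independent binary variables and $r\ge2$, Theorem 2 of Boucheron et al. (2005) implies
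$$\|F-\mathbb EF\|_r\le C\sqrt r\,\Big\|\Big\{\sum_y(\nabla_yF)^2\Big\}^{1/2}\Big\|_r .$$
For $r\le L^4$, this gives $\|F-\mathbb EF\|_r\le CL^{-2}\|N+R_\eta\|_r$. By (A.1), the same bound applies to $F=R_\eta$. It yields $\|N+R_\eta\|_r\le2(N+\mathbb ER_\eta)$, and (A.3) follows.

For general $g_j$, we may take $g_j(z,\cdot)=0$ outside $\mathcal X$. Decompose
$$g_j(\xi_j)=H^{-1}\sum_{x'}g_j(Z_j,x')\kappa(x'-M_j)+\sum_{x'}g_j(Z_j,x')\Delta_j(x').$$
By (A.1), $\eta(x')\varrho(x'-y)\le\eta(y)$. The first part therefore satisfies both the size and the increment conditions, and is covered above.

The second part is bounded by $C\eta(M_j)$. By Lemma 1(b), the product of the second parts for two distinct nodes has negligible mean. Their sum thus has second moment at most $C\mathbb ER_\eta+\nu\le C(N+\mathbb ER_\eta)^2/N$. ∎

### B.4 Proof of Lemma 4

*(a)* We suppress $x$. Write
$$\prod_{m\notin J}(1-ta_m)=e^{-t\lambda_0+\Psi_t},\qquad\Psi_t=t\lambda_0+\sum_{m\notin J}\log(1-ta_m).$$
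For $t\le1/N$, we have $|\Psi_t|\le t|A_0-\lambda_0|+2t+Ct^2R$. The definition of $\mathcal E$ and Lemmas 2–3 give
$$|\Psi_t|1_{\mathcal E}\le CL^{-2}t\Lambda,\qquad\|\Psi_t\|_r\le CL^{-2}t\Lambda\quad(2\le r\le L^4). \tag{B.1}$$
Since $t\lambda_0\ge c_0t\Lambda-1$, the first bound follows. Next, on $\mathcal E$,
$$|w_J-w^0|\le CL^{-2}\Lambda\int_0^\infty(1+t\Lambda)e^{-ct\Lambda}dt\le CL^{-2}.$$

Omitting a treated node $i$ changes only the sum in (1), and changes the weight by at most $C\varrho(x-M_i)\int_0^\infty e^{-ct\Lambda}dt$. Omitting an untreated node changes only the product, and changes the weight by at most $C\Lambda\varrho(x-M_i)\int_0^\infty te^{-ct\Lambda}dt$. This gives the third bound.

Finally, the partial derivatives of $w^0$ in $\lambda_0$ and $\lambda_1$ are $O(1/\Lambda)$. By Lemma 2, moving to a near point changes these arguments by $O(\Lambda/L)$.

*(b)* Let $t^*=\min(1/N,L^2/\Lambda)$ and define
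$$\tilde w_J=\Big\{\sum_{i\notin J}Z_i\kappa(x-M_i)\Big\}\int_0^{t^*}e^{-t\lambda_0}\sum_{0\le q\le L^2}\frac{\Psi_t^q}{q!}\,dt .$$
On $\mathcal E$, the omitted range of $t$ contributes a negligible amount by (a). The Taylor remainder is also negligible there, because $|\Psi_t|\le C$ for $t\le t^*$.

By (B.1), $\|\tilde w_J\|_4\le n\sum_qC^q/q!\le Cn$. Hölder's inequality gives $\|\tilde w_J1_{\mathcal E^c}\|_2=\nu$.

For $t\le t^*$, the variable $\Psi_t$ is a sum of at most $n+1$ terms. Each is bounded by $L^2$ and involves at most one $\xi_m$, with $m\notin J$. Expanding the powers gives the stated form. ∎

### B.5 Proof of Lemma 5

Let $v_j(x)=Z_j-(1-Z_j)w_j(x)$, so that $n_1(\hat\tau-\tau)=\sum_jv_j(M_j)\{\epsilon_j+f(M_j)\}$. Substitute $1\{M_j=x\}=\Delta_j(x)+\kappa(x-M_j)/H$ and use the balance identity (2). This gives
$$n_1(\hat\tau-\tau)=\sum_jv_j(M_j)\epsilon_j+\sum_j\sum_xf(x)v_j(x)\Delta_j(x)+B_n,$$
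where
$$B_n=H^{-1}\sum_xf(x)A_1(x)\prod_m\{1-a_m(x)/N\}.$$

By Lemma 4(a), on $\mathcal E$,
$$|B_n|\le C\sum_jH^{-1}\sum_{x\in\mathcal X}\varrho(x-M_j)e^{-c\lambda(x)/N}.$$
Each node contributes $O(1)$. A matched node contributes a negligible amount, by (A.1), Lemma 2 and $\lambda(M_j)\ge cL^3N$. This proves the bound on $B_n$.

On $\mathcal E$, the remainder is $T_n=\sum_j(v_j-v_j^0)(M_j)\epsilon_j-\sum_jX_j$, where
$$X_j=(1-Z_j)\sum_xf(x)\Delta_j(x)\{w_j(x)1_{\mathcal E}-w^0(x)\}.$$
By Lemma 4(a), the first sum has conditional second moment at most $CnL^{-4}$ on $\mathcal E$. The same lemma gives $\mathbb EX_j^2\le CL^{-4}$.

It remains to bound the cross terms. For $i\ne j$, define $X_{ji}$ by replacing $w_j$ with $w_{\{i,j\}}$ in $X_j$, and put $D_{ji}=X_j-X_{ji}$. Then
$$X_jX_i=D_{ji}D_{ij}+X_{ji}X_i+D_{ji}X_{ij}.$$
In the last two products, replace each $w_J1_{\mathcal E}$ by $\tilde w_J$. By Lemma 4(b) and Cauchy–Schwarz, their means change negligibly.

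After this replacement, $X_{ji}X_i$ is a sum of $e^{O(L^3)}$ terms of the form $\Delta_i(x)\,g$. Each $g$ is bounded by $e^{O(L^3)}$ and is a function of $Z_i$ and at most $2L^2+3$ of the $\xi_m$ with $m\ne i$. Lemma 1(b) shows that the mean of the sum is negligible. The same argument, with $j$ as the distinguished node, applies to $D_{ji}X_{ij}$.

Finally, $D_{ji}=0$ outside $\mathcal E$. On $\mathcal E$, Lemma 4(a) gives
$$|D_{ij}|\le\frac CN,\qquad\sum_{i\ne j}|D_{ji}|\le C\sum_{x\in\mathcal X}|\Delta_j(x)|\frac{R(x)}{\Lambda(x)}\le C .$$
Hence $\sum_j\sum_{i\ne j}|D_{ji}D_{ij}|\le Cn/N$. Therefore $\mathbb E(\sum_jX_j)^2\le CnL^{-4}$, which completes the proof. ∎
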